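\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\begin{document}

\title{First Arrivals and the Shapley Value of Phylogenetic Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A weighted unrooted tree defines a game on its $n$ leaves, in which a coalition is worth the weight of the subtree it spans. Haake, Kashiwada and Su proved that the Shapley value gives a leaf the fraction $f/(nc)$ of each edge weight, where $c$ leaves lie on its side of the edge and $f$ lie on the other. We prove this with one subtraction: in a random order of arrival, a leaf contributes an edge exactly when it is first on its side but not first overall, which has probability $1/c-1/n$. For $n\ge 3$, one row reduction then gives their basis for the null space of the Shapley transformation. We also recover their axiomatic characterization, with group proportionality imposed on all real multiples of the basis games, and show that for $n\geq 3$ it is not enough to impose it on the basis games alone.
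\end{abstract}

\maketitle

\section{Introduction}

The \emph{Shapley value} \cite{Shap53} divides the worth of a cooperative game among its players. Haake, Kashiwada and Su \cite{HKS08} used it to divide the diversity of a phylogenetic tree among the species at its leaves. Their main theorem \cite[Theorem 4]{HKS08} expresses the value through the numbers of leaves on the two sides of each edge. Their null space basis and their axiomatic characterization both rest on this formula. The purpose of this paper is to give a simpler proof of it.

The original proof sorts coalitions by size, rearranges the resulting factorials, and sums along a diagonal of Pascal's triangle. Later work has placed the formula in wider settings. Fuchs and Jin \cite{FuJi15} showed that on rooted trees the Shapley value equals the fair proportion index. Coronado, Riera and Rossell\'o \cite{CRR18} extend both results to networks. They write the unrooted game as a difference of two games and evaluate each with a binomial identity from Steel's book \cite[Lemma 6.15]{Stee16}. Moulton, Spillner and Wicke \cite{MSW24} relate split systems to cluster systems, for which they compute the value by a sum in Pascal's triangle. Stahn \cite{Stah20} obtains rooted and unrooted formulas from bases of the two spaces of games; we know that paper only through its abstract.

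Our proof has no sum over coalition sizes and no binomial identity. It also needs no root, no auxiliary games and none of Shapley's axioms. Its ingredients are old. The description of the value by random orders is Shapley's, and \cite{HKS08} recalls it as motivation. It is folklore that charging a facility to the first of its users to arrive shares the cost equally among them, as in the airport game of Littlechild and Owen \cite{LiOw73}. Cabello and Chan \cite{CaCh22} use probabilities of this kind for geometric games. The observation made here is that an edge of an unrooted tree is governed by the difference of two \emph{nested} first-arrival events.

The next section fixes notation, and Section \ref{sec:example} shows the idea on a small tree. Section \ref{sec:main} proves the main theorem. The two sections after it treat the null space and the characterization. No proof below depends on a cited result.

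\section{Tree Games and the Shapley Value}

\subsection{The tree game}

Let $\mathcal T$ be a finite unrooted tree with leaf set $N=\{1,\dots,n\}$, $n\ge2$, edge set $E$, and a real weight $\alpha_k$ on each edge $k$. The tree need not be binary. The subtree \emph{spanned} by $S\subseteq N$ is the union of the paths between members of $S$, so it has no edges when $|S|\le1$. Its total weight $v_{\mathcal T}(S)$ is the \emph{phylogenetic diversity} of $S$ \cite{Fait92}, and $v_{\mathcal T}$ is the \emph{tree game}.

\subsection{The Shapley value}

For a game $v:2^N\to\R$ with $v(\emptyset)=0$, the Shapley value of player $i$ is
\begin{equation}\label{eq:sv}
\varphi_i(v)=\sum_{\substack{S\subseteq N\\ i\in S}}\frac{(|S|-1)!\,(n-|S|)!}{n!}\,\bigl(v(S)-v(S\setminus\{i\})\bigr).
\end{equation}
Let the players arrive one at a time. In exactly $(|S|-1)!\,(n-|S|)!$ of the $n!$ orders, the players preceding $i$ are those of $S\setminus\{i\}$. So \eqref{eq:sv} says that $\varphi_i(v)$ is \emph{the expected change in the worth of the players present when $i$ arrives}, the order being uniformly random.

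\section{Example and Motivation: A Five-Leaf Tree}\label{sec:example}

\begin{ex}\label{ex:five}
Suppose an edge of a five-leaf tree separates $\{1,2\}$ from $\{3,4,5\}$, and watch the spanned subtree grow as the leaves arrive. Leaf $1$ brings in this edge when it comes before leaf $2$ and finds some leaf already present. Of the $120$ orders, $60$ have $1$ before $2$, and $24$ of these begin with $1$. So leaf $1$ receives the fraction $(60-24)/120=36/120$ of the edge weight. Likewise, leaf $3$ precedes both $4$ and $5$ in $40$ orders, and receives $(40-24)/120=16/120$. These are the coefficients listed in \cite[Section 3.2]{HKS08}.
\end{ex}

\section{The Shapley Transformation}\label{sec:main}

By \eqref{eq:sv}, the vector $\varphi(v_{\mathcal T})$ depends linearly on $\alpha=(\alpha_k)_{k\in E}$. The matrix $\mathbf M$ with $\varphi(v_{\mathcal T})=\mathbf M\alpha$ for all $\alpha$ is the \emph{Shapley transformation}. We describe it in the notation of \cite{HKS08}.

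\begin{defn}
Deleting an edge $k$ divides the leaves into two nonempty \emph{sides}. Write $\mathcal C(i,k)$ for the side containing leaf $i$ and $\mathcal F(i,k)$ for the other. Their sizes $c(i,k)$ and $f(i,k)$ are the \emph{split counts}. We omit $(i,k)$ when it is understood, so that $c+f=n$.
\end{defn}

\begin{thm}[{\cite[Theorem 4]{HKS08}}]\label{thm:main}
For every leaf $i$ and every edge $k$ of $\mathcal T$,
$$\mathbf M[i,k]=\frac1{c(i,k)}-\frac1n=\frac{f(i,k)}{n\,c(i,k)}.$$
\end{thm}

\begin{proof}
Let the leaves arrive in uniformly random order. Since $\varphi_i(v_{\mathcal T})$ is the expected weight of the edges that $i$ adds to the spanned subtree, $\mathbf M[i,k]$ is the probability that $i$ adds $k$. The subtree contains $k$ exactly when leaves from both sides of $k$ are present. Hence $i$ adds $k$ exactly when \emph{$i$ is the first of $\mathcal C$ to arrive, but not the first of $N$}. Now $i$ is the first of $\mathcal C$ with probability $1/c$ and the first of $N$ with probability $1/n$, and the second event implies the first. So $\mathbf M[i,k]=1/c-1/n=f/(nc)$.
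\end{proof}

The proof shows why the binomial sums can be avoided. The identity used in \cite{CRR18} is
$$\sum_{j=0}^{n-1}\frac{j!\,(n-j-1)!}{n!}\binom{n-c}{j}=\frac1c,$$
and the sum evaluated in \cite{HKS08} is the same one without its $j=0$ term, which is $1/n$. The $j$th term is the probability that $i$ is the first of $\mathcal C$ and has exactly $j$ predecessors. Sorting by coalition size therefore cuts an event of evident probability into pieces, and the identity serves only to reassemble them.

The tree entered the proof only through the rule that a weight counts when both sides are present. The same words therefore prove the known formula for an arbitrary weighted family of bipartitions of $N$ (see \cite{MSW24}). In the rooted game, an edge counts as soon as one of the $c$ leaves below it is present. Nothing is then subtracted, and each of these leaves receives the fraction $1/c$, which is the theorem of Fuchs and Jin \cite{FuJi15}.

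\section{The Null Space of the Shapley Transformation}

In \cite{HKS08}, a null space basis is written down and checked by substitution. The form $1/c-1/n$ lets us derive the basis, and the dimension with it.

Let $n\ge3$, so that distinct leaves lie on distinct edges. We give the edge at leaf $i$ the index $i$, and write $I$ for the set of remaining, \emph{internal}, edges. For a binary tree, $|I|=n-3$.

\begin{thm}[{\cite[Theorem 6]{HKS08}}]\label{thm:null}
For $n\ge3$, the null space of $\mathbf M$ has dimension $|I|$. It has a basis $\{w_k\}_{k\in I}$, where $w_k$ has entry $1$ at $k$, entry $0$ at the other internal edges, and
$$(w_k)_i=-\frac{f(i,k)-1}{(n-2)\,c(i,k)}\qquad(i\in N).$$
\end{thm}

\begin{ex}
For the edge $k$ of Example \ref{ex:five}, the leaf entries of $w_k$ are $-1/3$ at leaves $1,2$ and $-1/9$ at leaves $3,4,5$.
\end{ex}

\begin{proof}[Proof of Theorem \ref{thm:null}]
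Let $x\in\R^E$, $y=\mathbf Mx$ and $W=\sum_{k\in E}x_k$. By Theorem \ref{thm:main}, each column of $\mathbf M$ sums to $f/n+c/n=1$, so $\sum_i y_i=W$. The same theorem gives
$$(n-1)\,\mathbf M[i,k]-\frac1n=\frac{n-1}{c}-1=\frac{f-1}{c}.$$
This is $n-2$ if $k$ is the edge at leaf $i$, and $0$ if $k$ is the edge at another leaf. Multiplying by $x_k$ and summing over $k$, we get
\begin{equation}\label{eq:row}
(n-1)\,y_i-\frac Wn=(n-2)\,x_i+\sum_{k\in I}\frac{f(i,k)-1}{c(i,k)}\,x_k .
\end{equation}
If $y=0$, then $W=0$ and the left side vanishes for all $i$. Conversely, if the left side vanishes for all $i$, summing over $i$ gives $(n-2)W=0$, so $W=0$ and $y=0$.

Thus $\mathbf Mx=0$ exactly when the right side of \eqref{eq:row} vanishes for all $i$. These equations leave the internal coordinates of $x$ free and determine each leaf coordinate from them. Taking the internal coordinates to be the unit vectors gives the $w_k$.
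\end{proof}

\section{Characterization of the Shapley Value of Tree Games}

Fix the tree, and let $\mathcal V$ be the space of its games as the weights range over $\R^E$. The \emph{basis game} $v_k$ has weight $1$ on edge $k$ and $0$ elsewhere, so that $v_{\mathcal T}=\sum_k\alpha_kv_k$. Consider the following axioms for a map $\psi:\mathcal V\to\R^n$.

\begin{enumerate}
\item (\emph{Pareto efficiency}) $\sum_i\psi_i(v)=v(N)$ for all $v\in\mathcal V$.
\item (\emph{Symmetry}) $\psi_{\pi(i)}(\pi v)=\psi_i(v)$ whenever $\pi$ is a permutation of $N$ and $v,\pi v\in\mathcal V$. Here $(\pi v)(S)=v(\pi^{-1}(S))$.
\item (\emph{Additivity}) $\psi(v+v')=\psi(v)+\psi(v')$ for all $v,v'\in\mathcal V$.
\item (\emph{Group proportionality}) For each $\lambda\in\R$ there is a constant $d_\lambda$ with
$$\sum_{j\in\mathcal C(i,k)}\psi_j(\lambda v_k)=d_\lambda\,\frac{f(i,k)}n\qquad\text{for all } i\in N,\ k\in E.$$
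\end{enumerate}

In \cite{HKS08}, the last axiom is stated only for $\lambda=1$, but the proof treats every $\lambda v_k$ in the same way as $v_k$. We have stated the form that this step requires. The cluster version in \cite{MSW24} also covers all multiples. With Theorem \ref{thm:main} in hand, the argument is that of \cite{HKS08}, and we include it for completeness.

\begin{thm}[{cf.\ \cite[Theorem 9]{HKS08}}]\label{thm:char}
The Shapley value is the unique map $\mathcal V\to\R^n$ that satisfies the four axioms above.
\end{thm}

\begin{proof}
The Shapley value is symmetric and additive by \eqref{eq:sv}. It is efficient because the changes in worth along any order add up to $v(N)$. By Theorem \ref{thm:main}, it satisfies group proportionality with $d_\lambda=\lambda$.

Now let $\psi$ satisfy the axioms. Adding the proportionality equations for the two sides of $k$ gives $\sum_{j\in N}\psi_j(\lambda v_k)=d_\lambda$, so $d_\lambda=\lambda$ by efficiency. Exchanging two leaves on one side of $k$ fixes $\lambda v_k$, so by symmetry the $c$ members of $\mathcal C(i,k)$ share $\lambda f/n$ equally. Hence $\psi_i(\lambda v_k)=\lambda f/(nc)=\varphi_i(\lambda v_k)$, and additivity gives $\psi=\varphi$ on $\mathcal V$.
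\end{proof}

If $\psi$ is assumed linear, the case $\lambda=1$ of group proportionality implies all the others. With additivity alone, that case does not give uniqueness.

\begin{ex}
Let $n\ge3$. Using a basis of $\R$ over $\mathbb Q$, choose a $\mathbb Q$-linear map $g:\R\to\R$ with $g(1)=0$ and $g(\sqrt2)=1$, and put
$$\psi_i(v)=\varphi_i(v)+g\bigl(\varphi_i(v)-v(N)/n\bigr).$$
This map is additive and symmetric. It is efficient because the $n$ arguments of $g$ sum to zero. These arguments are rational when $v=v_k$, so $\psi(v_k)=\varphi(v_k)$ and group proportionality holds for $\lambda=1$. However, if $k$ is the edge at leaf $i$, then
$$\psi_i(\sqrt2\,v_k)-\varphi_i(\sqrt2\,v_k)=g\Bigl(\sqrt2\,\frac{n-2}{n}\Bigr)=\frac{n-2}{n}\ne0.$$
\end{ex}

\section{Conclusion}

Each entry of the Shapley transformation is the probability that a species is the first to arrive from its side of an edge without being the first to arrive at all. This proves the formula of Haake, Kashiwada and Su for all trees and all real weights, and it explains why only the split counts appear. Written as $1/c-1/n$, the formula also yields the null space for $n\ge3$ by a single row reduction.

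\begin{thebibliography}{10}

\bibitem{CaCh22}
Sergio Cabello and Timothy~M. Chan.
\newblock Computing Shapley values in the plane.
\newblock {\em Discrete \& Computational Geometry}, 67:843--881, 2022.

\bibitem{CRR18}
Tom\'as~M. Coronado, Gabriel Riera, and Francesc Rossell\'o.
\newblock The Fair Proportion is a Shapley Value on phylogenetic networks too.
\newblock arXiv:1804.01775, 2018.

\bibitem{Fait92}
Daniel~P. Faith.
\newblock Conservation evaluation and phylogenetic diversity.
\newblock {\em Biological Conservation}, 61:1--10, 1992.

\bibitem{FuJi15}
Michael Fuchs and Emma~Yu Jin.
\newblock Equality of Shapley value and fair proportion index in phylogenetic trees.
\newblock {\em Journal of Mathematical Biology}, 71(5):1133--1147, 2015.

\bibitem{HKS08}
Claus-Jochen Haake, Akemi Kashiwada, and Francis~Edward Su.
\newblock The Shapley value of phylogenetic trees.
\newblock {\em Journal of Mathematical Biology}, 56(4):479--497, 2008. arXiv:q-bio/0506034.

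\bibitem{LiOw73}
Stephen~C. Littlechild and Guillermo Owen.
\newblock A simple expression for the Shapley value in a special case.
\newblock {\em Management Science}, 20(3):370--372, 1973.

\bibitem{MSW24}
Vincent Moulton, Andreas Spillner, and Kristina Wicke.
\newblock Phylogenetic diversity indices from an affine and projective viewpoint.
\newblock arXiv:2403.15842, 2024.

\bibitem{Shap53}
Lloyd~S. Shapley.
\newblock A value for $n$-person games.
\newblock In {\em Contributions to the Theory of Games II}, Annals of Mathematics Studies 28, pages 307--317. Princeton University Press, 1953.

\bibitem{Stah20}
Hubert Stahn.
\newblock Biodiversity, Shapley value and phylogenetic trees: some remarks.
\newblock {\em Journal of Mathematical Biology}, 80:717--741, 2020.

\bibitem{Stee16}
Mike Steel.
\newblock {\em Phylogeny: Discrete and Random Processes in Evolution}.
\newblock SIAM, Philadelphia, 2016.

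\end{thebibliography}

\end{document}
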